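\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Learning Low-Rank Polynomials with Neural Representations:\\ The Exponent Is the Square Root of the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen et al.\ (2020) showed that a quadratic model on top of a fixed neural representation competes with every normalized rank-$r$, degree-$p$ polynomial in $d$ dimensions using $\mathrm{poly}(r,p,1/\epsilon)\,d^{\lceil p/2\rceil}$ samples, under an eigenvalue assumption on the inputs. The exponent $p/2$ is the familiar threshold for efficient algorithms on order-$p$ tensors. We show that it is not the right exponent for this class. For the same targets and losses, and under \emph{any} input distribution, $\widetilde O(r^2\epsilon^{-2}d^{\kappa})$ samples suffice in polynomial time, where
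$\kappa=\min\{\lceil p/2\rceil,\lceil\sqrt{p\log(6r/\epsilon)}\,\rceil\}$.
The learner trains quadratic models, and any second-order stationary points will do. Wider models reduce $d^\kappa$ further to $L\cdot O(d/L)^\kappa$, at a cost exponential in $L$. We complement this with a statistical query lower bound: the exponent $\kappa$ is optimal up to an absolute constant once $r$ exceeds a fixed polynomial in $p$, even for noiseless labels.
\end{abstract}

\section{Introduction}

One way to measure the benefit of an intermediate representation is to count the samples that it saves. Chen et al.~\cite{chen} did this for low-rank polynomials,
\begin{equation}\label{eq:target}
f_\star(x)=\sum_{s=1}^{r}\alpha_s(\beta_s^\top x)^{p_s},\qquad p_s\le p,\quad \|(\beta_s^\top x)^{p_s}\|_{L_2}\le1,\quad \sum_s|\alpha_s|\le A .
\end{equation}
They take $|\alpha_s|\le1$, so $A=r$ covers their class. For unit-norm inputs and $\|\beta_s\|_2\asymp\sqrt d$, kernel methods use about $d^p$ samples, and a quadratic model on the raw input uses about $d^{p-1}$~\cite{bai}. The main theorem of~\cite{chen} lowers this to $\mathrm{poly}(r,p,1/\epsilon)\,d^{\lceil p/2\rceil}$ by feeding whitened random features to the quadratic model. It guarantees risk $(1+\tau)\opt+\epsilon$ for a constant $\tau$, provided the feature covariance is bounded below.

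Later work obtained much smaller exponents for Gaussian or spherical inputs with labels that follow a low-dimensional model (Section~\ref{sec:related}). Without such assumptions $p/2$ looks like a barrier, because sums of $p$-th powers can encode noisy $p$-XOR. That encoding, however, needs $A/\epsilon$ to be exponential in $p$. It says nothing about the case in which the rank and the inverse accuracy are of moderate size. This paper determines the exponent in that case, up to a constant factor. Put
\begin{equation}\label{eq:kappa}
\kappa=\min\Big\{\lceil p/2\rceil,\ \big\lceil\sqrt{p\log(6A/\epsilon)}\,\big\rceil\Big\}.
\end{equation}
Our contributions are the following.
\begin{itemize}
\item We construct a regularized quadratic model with no spurious second-order stationary points. Its generalization bound does not involve the input distribution (Section~\ref{sec:model}).
\item We show that it reaches risk $\opt+\epsilon$ from $\widetilde O(A^2\epsilon^{-2}d^\kappa)$ samples, in time polynomial in this number, under every distribution (Section~\ref{sec:learn}). For $A/\epsilon\le\mathrm{poly}(p)$ the exponent is $O(\sqrt{p\log p})$. The same theorem trades width for samples, down to a sample size nearly linear in $d$.
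\item We show that efficient statistical query algorithms need tolerance $d^{-\Omega(\kappa)}$ whenever $A/\epsilon\ge p^2$, even when $\opt=0$ (Section~\ref{sec:lower}).
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:prelim} defines the problem and the model. Sections~\ref{sec:related} and~\ref{sec:conc} discuss earlier work and what remains open. All proofs are in the appendices.

\paragraph{Notations}
Logarithms are natural. The letters $C,c$ without subscripts denote positive absolute constants, and $\widetilde O$ hides a logarithm of its argument. For a probability vector $\pi$ we write $\|\phi\|_\pi^2=\sum_I\pi(I)\|\phi(I)\|^2$. We write $T_j$ for the Chebyshev polynomials and $\He_j$ for the monic probabilists' Hermite polynomials. The zeros of $\He_j$ lie in $[-2\sqrt j,2\sqrt j]$.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem setup}
The pairs $(x_i,y_i)$ are i.i.d.\ from an arbitrary distribution on $\R^d\times\mathcal Y$. The loss $\ell(\cdot,y)$ is convex and $1$-Lipschitz, and $\ell(0,y)$ is integrable. Subtracting $\ell(0,y)$ changes no excess risk, so we assume $\ell(0,y)=0$ in the upper bounds. The risk is $\cR(f)=\E\,\ell(f(x),y)$.

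A model is trained on a \emph{pool} $x_1,\dots,x_N$ with $2n<N\le3n$, of which only the first $n\ge2$ points are labeled. We write $\widehat\cR$ for the average loss on these $n$ points and $\widetilde\cR$ for the average loss on the other $N-n$.

\paragraph{Model, regularization, and representation}
The parameters are a degree $k\ge2$, a budget $B>0$ and an even \emph{level} $L$ with $2\le L\le d$. Throughout,
\[
R=1+(d+1)/L\ \in[2,\,3d/L].
\]

\emph{Whitening.} Whiten the vectors $(x_i,1)$ within their span. This gives $z_i\in\R^{d'}$, where $d'\le\min\{d+1,N\}$ and $\frac1N\sum_iz_iz_i^\top=I$. On the pool, the affine functions of $x$ are exactly the functions $u_i=u_i(\beta)=\beta^\top z_i$. We treat $\beta\in\R^{d'}$ as a formal variable.

Let $\mu_0$ be the uniform distribution on the cube $\|\beta\|_\infty\le1/(2\sqrt{Nd'})$. On this cube $|u_i|\le1/2$. Let $\mathbf b(\beta)$ list the products of Legendre polynomials of total degree at most $kL$, scaled to be orthonormal under $\mu_0$.

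\emph{Blocks.} For $j\in[k]$ let $\cG_j=\{1,\ 1-\frac1N\sum_iu_i^{2j}\}$. For odd $k$ there is also a \emph{bounded variant}, in which $\cG_k=\{1\}\cup\{1-u_i^2:i\le N\}$ instead.

Let $\Lambda=(\Lambda_{j,\sigma})_{j\in[k],\sigma=\pm1}$ be a family of linear functionals on polynomials in $\beta$. Define the block-diagonal matrix $Z(\Lambda)\in\R^{D\times D}$ to have one block $\Lambda_{j,\sigma}(\gamma\,\mathbf b\mathbf b^\top)$ for each $j$, $\sigma$ and $\gamma\in\cG_j$. Here $D\le(4k+2N)(eR)^{kL}$. Let
\[
\cL=\Big\{Z(\Lambda):\ \textstyle\sum_{j,\sigma}\Lambda_{j,\sigma}(1)=B\Big\},
\]
which is an affine subspace.

\emph{Model.} There are $4k$ channels $\omega=(j,\sigma,\sigma')$, where $\sigma'=\pm1$, with output signs $a_\omega=\sigma\sigma'$. The feature $h_\omega(x_i)\in\R^D$ is zero outside the block $(j,\sigma,1)$. In that block it is the coefficient vector of $\frac12(u_i^{\lceil j/2\rceil}+\sigma'u_i^{\lfloor j/2\rfloor})$ in the basis $\mathbf b$. For $W=[w_1,\dots,w_m]^\top\in\R^{m\times D}$ with $m>D$, the model and its regularized risk are
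\begin{align}
f_W(x)&=\sum_{l=1}^m\sum_\omega a_\omega\big(w_l^\top h_\omega(x)\big)^2,\label{eq:model}\\
\widehat\cR_{\rm reg}(W)&=\widehat\cR(f_W)+\lambda\operatorname{dist}_F(W^\top W,\cL)^2+\eta\|W\|_F^2,\label{eq:obj}
\end{align}
where $\lambda=112k^2n/B$ and $\eta^{-1}=\sqrt n\,D\,(7N)^{2kL}$. The regularizer is a quartic polynomial in $W$. By construction,
\begin{equation}\label{eq:moment}
W^\top W=Z(\Lambda)\quad\Longrightarrow\quad f_W(x_i)=\sum_{j,\sigma}\sigma\,\Lambda_{j,\sigma}(u_i^j).
\end{equation}

\paragraph{Connection to a three-layer model}
Each $h_\omega$ is a polynomial of degree at most $\nu=\lceil k/2\rceil$ in $x$. It is therefore almost surely a linear image of a random Gaussian layer $(Vx+b)^{\odot\nu}$ with $\binom{d+\nu}{\nu}$ neurons. Thus \eqref{eq:model} is a trainable quadratic layer on a linearly preprocessed random layer, as in~\cite{chen}. It differs from their model in the activation, in having no random gates, and in the regularizer. Many coordinates of $w_l$ act only through the regularizer.

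\section{Quadratic model with a moment regularizer}\label{sec:model}

Call $W$ \emph{admissible} if $\widehat\cR_{\rm reg}(W)\le\inf\widehat\cR_{\rm reg}+B/\sqrt n$. Call a function on the pool \emph{feasible} if it has the form $f(x_i)=\sum_s\alpha_su_i(\beta_s)^{j_s}$, where $j_s\in[k]$, $\sum_s|\alpha_s|\le B$, and $\gamma(\beta_s)\ge0$ for all $\gamma\in\cG_{j_s}$.

\begin{theorem}[Optimization landscape and generalization]\label{thm:model}
The following hold for every data distribution.
\begin{enumerate}
\item[(1)] (Optimization) The objective \eqref{eq:obj} attains its minimum. If the loss is twice differentiable, every second-order stationary point is a global minimizer. Every admissible $W$ satisfies $\frac1N\sum_if_W(x_i)^2\le9B^2$ and
\[
\widehat\cR(f_W)\le\widehat\cR(f)+2B/\sqrt n\qquad\text{for all feasible }f.
\]
\item[(2)] (Generalization) Let $\bar k=\lceil k/2\rceil$, or $\bar k=k/2$ in the bounded variant. Then
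\[
\E\sup_{W\ \mathrm{admissible}}\big|\widetilde\cR(f_W)-\widehat\cR(f_W)\big|\le CB\sqrt{\frac{L\,R^{\bar k}\log n}{n}} .
\]
\end{enumerate}
\end{theorem}

\paragraph{Efficient optimization; role of the level}
The objective is convex in $W^\top W$, and the proof shows that minimizers satisfy $\|W\|_F^2\le5B/\eta$. The ellipsoid method therefore finds an admissible $W$ with $\mathrm{poly}(n,D)$ arithmetic operations and subgradient evaluations, also for nonsmooth losses. Raising $L$ leaves the degree of $f_W$ unchanged. It tightens the regularizer, and this is what improves (2). The proof is in Appendix~\ref{app:model}.

\section{Learning with neural representations of low degree}\label{sec:learn}

\subsection{The learning algorithm}

Theorem~\ref{thm:model} controls the model only on the pool. To predict at a new point, we add it to the pool without a label, in the spirit of the Vovk--Azoury--Warmuth forecaster~\cite{aw}. The models are thus retrained for each query, unlike in~\cite{chen}. Running times below are per prediction.

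\begin{algorithm}[h]
\caption{Learning with a moment-regularized quadratic model}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} labeled data $(x_i,y_i)_{i\le n}$, unlabeled data $x_{n+1},\dots,x_{3n-1}$, parameters $(k,L,B)$, query $x$.
\STATE {\bf Step 1:} For $N=2n+1,\dots,3n$, form the pool $(x_1,\dots,x_{N-1},x)$, sort its unlabeled points lexicographically, and construct \eqref{eq:model}.
\STATE {\bf Step 2:} For each $N$, find an admissible $W$ by any fixed measurable rule (for smooth losses, any second-order stationary point). Set $\hat f_N(x)=f_W(x)$.
\STATE {\bf Output:} $\hat f(x)=\frac1n\sum_N\hat f_N(x)$.
\end{algorithmic}
\end{algorithm}

\subsection{Learning low-rank polynomials}

\begin{theorem}[Sample complexity]\label{thm:main}
Let the data distribution be arbitrary, and suppose some $f_\star$ of the form \eqref{eq:target} has $\cR(f_\star)\le\opt$. Let $0<\epsilon\le A$ and $\delta\in(0,1)$. In each case below, for a suitable budget $B$, Algorithm~\ref{alg} achieves $\cR(\hat f)\le\opt+\epsilon$ with probability at least $1-\delta$.
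\begin{enumerate}
\item[(1)] $k=2\kappa$, with $\kappa$ as in \eqref{eq:kappa}, and
\[
\frac n{\log n}\ge\frac{CA^2}{\epsilon^2\delta^3}\,L\,(34R)^{\kappa}.
\]
The factor $34$ can be dropped when $\kappa=\lceil p/2\rceil$.
\item[(2)] $k=p\ge3$ is odd and the bounded variant is used. For some $M\ge1$,
\[
\PP\Big(\max_{s:\,p_s=p}|\beta_s^\top x|^p>M\Big)\le\frac{\delta}{18n}
\qquad\text{and}\qquad
\frac n{\log n}\ge\frac{CA^2M^2}{\epsilon^2\delta^3}\,L\,R^{p/2}.
\]
\end{enumerate}
Labeled and unlabeled samples together number fewer than $3n$. The width and the running time are $\mathrm{poly}(n)\,R^{O(kL)}$.
\end{theorem}

\paragraph{Improved dimension dependence}
Take $L=68$ and $d\ge69$, so that $34R\le d$. For constant $\delta$ and $A=r$, part (1) gives
\[
n=\widetilde O\Big(\frac{r^2}{\epsilon^2}\,d^{\min\{\lceil p/2\rceil,\ \lceil\sqrt{p\log(6r/\epsilon)}\rceil\}}\Big),
\]
with no further dependence on $p$, in time $\mathrm{poly}(n)$. The bound of~\cite{chen} is $\mathrm{poly}(r,p,1/\epsilon)\sum_s\|\beta_s\|_2^{2\lceil p_s/2\rceil}$. It scales as $d^{\lceil p/2\rceil}$ in their main case $\|\beta_s\|_2\asymp\sqrt d$, which is the case we compare with. Our exponent is $O(\sqrt p)$ for fixed $r$ and $\epsilon$, and it is $o(p)$ whenever $r/\epsilon=e^{o(p)}$. For example, at $p=400$, $r=1$ and $\epsilon=0.01$ it is $51$ instead of $200$. The covariance assumption, the norm constraints and the factor $1+\tau$ are also removed.

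When $p\le4\log(6r/\epsilon)$ we have $\kappa=\lceil p/2\rceil$, and the gains in $d$ are of two other kinds. First, level $L$ divides the sample size by about $L^{\kappa-1}$, so for fixed $p$ it falls to $\widetilde O(d)$ as $L$ approaches $d$. Second, part (2) removes the ceiling for odd $p$ when the target has light tails. For example, $M$ is polylogarithmic for fixed $p$ and inputs uniform on the sphere.

\paragraph{Overview of techniques}
The proof, given in Appendix~\ref{app:learn}, has two main steps.
\begin{enumerate}
\item[(1)] {\bf Reducing the degree.} On $[-1,1]$, the power $u^p$ is close to a polynomial of degree about $\sqrt p$~\cite{nr,sv}. The variables $\beta_s^\top x$ need not be bounded. We show that outside $[-1,1]$ the error grows at most like $u^{2p}$, which is exactly the moment that \eqref{eq:target} controls. This gives an $L_1$ approximation of degree $2\kappa$ under every distribution, and $L_1$ suffices for Lipschitz losses. Polynomial regression~\cite{kkms} would now give an exponent of about $2\kappa$.
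\item[(2)] {\bf Halving the exponent.} The approximation is again a sum of powers of linear forms, and Theorem~\ref{thm:model} exploits this. We raise the relevant Gaussian process to the power $L$ and whiten the polynomials that appear. The resulting bound depends only on the dimensions of spaces of polynomials, so no property of the inputs is needed.
\end{enumerate}

\section{Statistical queries: a matching lower bound}\label{sec:lower}

A statistical query (SQ) algorithm submits functions $\phi(x,y)\in[-1,1]$ and receives $\E\phi$ up to an adversarial error $\tau$, called the tolerance. Tolerance $\tau$ corresponds to the accuracy of about $\tau^{-2}$ samples.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,p_0>0$ with the following property. Let $p\ge p_0$ and $A/\epsilon\ge p^2$, and let $d$ be large enough in terms of $p$. There is a family of distributions with $\|x\|_2=1$ and $y=f_\star(x)$, where $f_\star$ has the form \eqref{eq:target} with at most $p$ terms, $|\beta_s^\top x|\le1$ and $\|\beta_s\|_2\le C\sqrt d$, such that the following holds.

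Suppose that on every member of the family an SQ algorithm returns $\hat f$ with $\E|\hat f(x)-y|\le\epsilon$, with probability at least $1/2$. Then it makes more than $\exp(d^{1/5})$ queries, or it makes a query of tolerance less than $d^{-c\kappa}$.
\end{theorem}

\paragraph{The exponent is $\Theta(\kappa)$}
The absolute loss is covered by Theorem~\ref{thm:main}. So the two theorems agree, up to a constant factor in the exponent, throughout the range $A/\epsilon\ge p^2$. In particular, both the square root and the logarithm in \eqref{eq:kappa} are needed. Splitting the coefficients into pieces of size at most $1$ puts the hard targets in the class of~\cite{chen}, with rank at most $A+p$. Since $\opt=0$, allowing a multiple of $\opt$ does not help.

The hard inputs are not Gaussian. They cannot be, since a normalized $p$-th power of a Gaussian has exponentially small $L_1$ norm. The proof, in Appendix~\ref{app:lower}, hides two interlaced quadrature rules in an unknown direction. It then shows that $p$-th powers of bounded quadratics interpolate arbitrary signs on $q$ such nodes with total weight $\mathrm{poly}(p)\,e^{O(q^2/p)}$.

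\section{Related work}\label{sec:related}

\paragraph{Hierarchical learning and multi-index models}
The closest work is~\cite{chen}, which builds on~\cite{bai}. Guarantees for three-layer networks on hierarchical targets appear in~\cite{ndl,wnl}. For Gaussian inputs and noiseless labels, Chen and Meka~\cite{cm} learn nondegenerate low-rank polynomials from nearly linearly many samples. Optimal exponents are known for multi-index models under Gaussian~\cite{dlb} and spherically symmetric~\cite{lm} inputs. These bounds can be far smaller than ours where they apply, but they restrict both the inputs and the labels.

\paragraph{Polynomial approximation in agnostic learning}
The approximation of $u^p$ is due to Newman and Rivlin~\cite{nr}, and we use the random walk argument of Sachdeva and Vishnoi~\cite{sv}. Kalai et al.~\cite{kkms} showed that $L_1$ approximation gives agnostic learning, and they used a square-root degree bound to learn disjunctions. Our addition here is the weighted estimate on the whole line (Lemma~\ref{lem:cheb}).

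\paragraph{Tensors and sum-of-squares relaxations}
Barak and Moitra~\cite{bm} introduced learning through the Rademacher complexity of a sum-of-squares relaxation, for tensor completion; see also~\cite{fr}. The curve $L(d/L)^{p/2}$ is known for random tensors and random XOR~\cite{rrs,bgl,wem}, recently without logarithmic loss~\cite{sh}. It is also known for XOR on arbitrary hypergraphs~\cite{gkm,hkm}. From this literature we take tensor powers, and the Cauchy--Schwarz step for odd order. Our inputs are arbitrary vectors, so we replace hypergraph decompositions by Lewis weights~\cite{lewis} on tuples and the iterated noncommutative Khintchine inequality~\cite{hp,blnv}.

The landscape argument is the usual one for factorized semidefinite programs~\cite{jbas}. The passage from the pool to the population follows Aden-Ali et al.~\cite{acsz}.

\paragraph{Statistical query lower bounds}
Hiding a moment-matching distribution in a random direction is due to Diakonikolas, Kane and Stewart~\cite{dks}, and atomic distributions are treated in~\cite{dkrs}. Bubeck et al.~\cite{blpr} used two interlaced quadrature rules as two classes, and polynomial lifts of such instances appear in~\cite{dk}. The new ingredient in Theorem~\ref{thm:lower} is the interpolation bound (Lemma~\ref{lem:interp}).

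\section{Conclusion}\label{sec:conc}

Normalized low-rank polynomials can be learned efficiently under every distribution with sample exponent $O(\min\{p,\sqrt{p\log(A/\epsilon)}\})$, and SQ algorithms cannot improve the order of this exponent when $A/\epsilon\ge p^2$. Several questions remain. The constants in the two exponents do not match, and the lower bound does not cover constant $A/\epsilon$. We do not know whether the tail condition in Theorem~\ref{thm:main}(2) is needed. It would also be useful to obtain the guarantee with one network that is trained before the query is seen.

\appendix

\section{Proofs for Section~\ref{sec:model}}\label{app:model}

We call a polynomial in $\beta$ \emph{SOS} if it is a sum of squares of polynomials of degree at most $kL$. A \emph{pseudo-expectation of type $j$} is a linear functional $\pE$ with $\pE1=1$ and $\pE[\gamma s]\ge0$ for all $\gamma\in\cG_j$ and all SOS $s$.

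Let $\cK\subset\R^N$ be the convex hull of the vectors $\pm(\pE u_i^j)_{i\le N}$, where $j\in[k]$ and $\pE$ has type $j$. Since $(\pE u_i^j)^2\le\pE u_i^{2j}$, every $f\in\cK$ has $\frac1N\sum_if_i^2\le1$.

\subsection{Proof of Optimization in Theorem~\ref{thm:model}}

\paragraph{Rounding}
The model is linear in $Z=W^\top W$, so we also write it as $f_Z$. Let $Z'$ be the projection of $Z$ onto $\cL$, and put $s=4k\|Z-Z'\|_F/B$. Orthonormality of $\mathbf b$ gives $\|h_\omega(x_i)\|\le1$. Hence $|f_Z(x_i)-f_{Z'}(x_i)|\le sB$.

Let $Z^0\in\cL$ come from $\Lambda_{j,\sigma}=\frac B{2k}\int\cdot\,d\mu_0$. Every $\gamma$ is at least $3/4$ on the cube, so $Z^0\succeq\frac B{4k}I$. Also $f_{Z^0}=0$, because the two signs cancel. Thus $Z''=(Z'+sZ^0)/(1+s)$ lies in $\cL$ and is positive semidefinite.

Each functional of $Z''$ with positive mass is a multiple of a pseudo-expectation. One with zero mass vanishes on $u_i^j$, by Cauchy--Schwarz. So $f_{Z''}\in B\cK$ by \eqref{eq:moment}. As $f_{Z'}=(1+s)f_{Z''}$,
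\begin{equation}\label{eq:round}
f_Z\text{ is within }sB\text{ of }(1+s)B\cK\text{ in the maximum norm on the pool.}
\end{equation}
Using $N\le3n$, we obtain
\begin{equation}\label{eq:coercive}
\widehat\cR_{\rm reg}(W)\ge-(2+3s)B+7ns^2B+\eta\|W\|_F^2\ge-3B+\eta\|W\|_F^2 .
\end{equation}
In particular the minimum is attained.

\paragraph{Comparison with feasible functions}
Let $f$ be feasible. Give $\Lambda_{j_s,\operatorname{sign}\alpha_s}$ a point mass $|\alpha_s|$ at $\beta_s$, and put the unused budget at $\beta=0$. Then $Z(\Lambda)\in\cL$ is positive semidefinite and represents $f$.

We have $\|\beta_s\|^2=\frac1N\sum_iu_i(\beta_s)^2\le1$. The Legendre polynomials satisfy $|P_j(t)|\le(2\max\{1,|t|\})^j$. So on the unit ball the square of each entry of $\mathbf b$ is at most $(48Nd')^{kL}\le(7N)^{2kL}$. Hence $\eta\operatorname{tr}Z(\Lambda)\le B/\sqrt n$, and every admissible $W$ satisfies
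\[
\widehat\cR(f_W)\le\widehat\cR_{\rm reg}(W)\le\widehat\cR(f)+2B/\sqrt n .
\]
Taking $f=0$ and using \eqref{eq:coercive} gives $\eta\|W\|_F^2\le5B$ and $7ns^2\le4+3s$. The latter forces $s\le n^{-1/2}$. By \eqref{eq:round},
\begin{equation}\label{eq:close}
\text{every admissible }f_W\text{ is within }B/\sqrt n\text{ of }2B\cK\text{ in the maximum norm.}
\end{equation}
This also gives $\frac1N\sum_if_W(x_i)^2\le9B^2$.

\paragraph{Landscape}
Write the objective as $G(W^\top W)$ with $G$ convex. At a stationary point, $W\nabla G=0$. Since $m>D$, some unit vector $a$ has $a^\top W=0$. Along $W+tav^\top$ the Gram matrix is $Z+t^2vv^\top$, so second-order stationarity gives $v^\top\nabla G\,v\ge0$ for all $v$. Thus $\nabla G\succeq0$ and $\ip{\nabla G}{Z}=0$. These conditions say that $Z$ minimizes $G$ over the positive semidefinite cone. \qed

\subsection{Technical tools}

For $I=(i_1,\dots,i_a)\in[N]^a$ put $u_I=u_{i_1}\cdots u_{i_a}$. Let
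\[
\psi_a^\nu(\beta)=(u_I^\nu)_{I\in[N]^a},\qquad \cF_a^\nu=\operatorname{span}\{\psi_a^\nu(\beta):\beta\in\R^{d'}\}.
\]
The elements of $\cF_a^\nu$ are symmetric functions on $[N]^a$. Fixing all but $a'$ arguments gives an element of $\cF_{a'}^\nu$.

Let $d_j$ be the dimension of the forms of degree $j$ in $\beta$. Evaluating $\sum_jd_jt^j=(1-t)^{-d'}$ at $t=1/R$ gives
\begin{equation}\label{eq:dim}
d_j\le e^LR^j,\qquad \dim\cF_a^\nu\le d_{\nu a}\le e^LR^{\nu a}.
\end{equation}

\begin{lemma}[Lewis weights~\cite{lewis}]\label{lem:lewis}
Let $\cF$ be a space of functions on a finite set, and let $\theta\in[0,1]$. There is a strictly positive probability vector $\pi$ such that
\[
\phi(I)^2\le2\dim(\cF)\,\pi(I)^\theta\sum_J\pi(J)^{1-\theta}\phi(J)^2\qquad\text{for all }\phi\in\cF\text{ and all }I.
\]
\end{lemma}
\begin{proof}
Write $\phi(I)=\ip w{v_I}$, where the $v_I$ span $\R^{\dim\cF}$. For $0<\theta<1$, choose $\pi$ to maximize $\det\Sigma$, where $\Sigma=\sum_J\pi(J)^{1-\theta}v_Jv_J^\top$. The maximizer is positive exactly where $v_I\ne0$. The Lagrange condition says that $v_I^\top\Sigma^{-1}v_I$ is proportional to $\pi(I)^\theta$. Multiplying by $\pi(I)^{1-\theta}$ and summing shows that the constant is $\dim\cF$.

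Cauchy--Schwarz now gives the inequality without the factor $2$. Averaging $\pi$ with the uniform vector costs that factor and bounds $\pi$ away from zero. The cases $\theta\in\{0,1\}$ follow by taking limits.
\end{proof}

Below, $g,g',g^{(1)},g^{(2)},\dots$ are standard Gaussian vectors in $\R^N$, independent unless stated otherwise. Put $g_I=\prod_tg^{(t)}_{i_t}$. A subset $S\subset[a]$ splits a tuple $I$ into $I_1=I|_S$ and $I_2=I|_{S^c}$.

\begin{lemma}[Bilinear chaos]\label{lem:chaos}
Let $a\le L$, and let $(B_I)_{I\in[N]^a}$ be bilinear forms on a pair of spaces of dimension at most $N^{2L}$. Suppose that for each $S\subset[a]$ there are nonnegative functions $F_I,F_I'$, positive semidefinite quadratic forms $\Gamma_S,\Gamma'_S$, and numbers $c_S,c_S'>0$ with $c_Sc_S'\le\rho^2$, such that
\[
B_I(\phi,\phi')^2\le F_I(\phi)F'_I(\phi'),\qquad\max_{I_1}\sum_{I_2}F_I\le c_S\Gamma_S,\qquad\max_{I_2}\sum_{I_1}F'_I\le c'_S\Gamma'_S .
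\]
Let $\Gamma,\Gamma'$ be the averages of $\Gamma_S,\Gamma'_S$ over $S$. Then there is a random variable $\Xi$ with $\|\Xi\|_{L_2}\le C^L(\log N)^{a/2}\rho$ such that
\[
\Big|\sum_Ig_IB_I(\phi,\phi')\Big|\le\Xi\sqrt{\Gamma(\phi)\Gamma'(\phi')}\qquad\text{for all }\phi,\phi'.
\]
Moreover, let $\phi,\phi'$ be polynomials in $\beta$ of degree at most $kL$. If a pseudo-expectation has $\pE\Gamma_S(\phi)\le1$ and $\pE\Gamma'_S(\phi')\le1$ for all $S$, then $\pE\sum_Ig_IB_I(\phi,\phi')\le\Xi$.
\end{lemma}
\begin{proof}
Multiplying $F_I$ and dividing $F_I'$ by a constant, we may take $c_S=c'_S=\rho$. The forms $B_I$ vanish on the null spaces of $\Gamma$ and $\Gamma'$. Pass to the quotients, and write the $B_I$ as matrices in orthonormal bases for $\Gamma$ and $\Gamma'$.

Let $B_{[S]}$ be the block matrix whose $(I_1,I_2)$ block is $B_I$. By Cauchy--Schwarz,
\[
\Big|\sum_IB_I(\phi_{I_1},\phi'_{I_2})\Big|^2\le\sum_IF_I(\phi_{I_1})\sum_IF_I'(\phi'_{I_2})\le4^a\rho^2\sum_{I_1}\Gamma(\phi_{I_1})\sum_{I_2}\Gamma'(\phi'_{I_2}).
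\]
So $B_{[S]}$ has operator norm at most $2^a\rho$. Its rank is at most $N^{3L}$.

For even $q$, the noncommutative Khintchine inequality~\cite{buch} states, in Schatten norms, that
\[
\E\Big\|\sum_ig_iA_i\Big\|_q^q\le q^{q/2}\Big(\big\|[A_1\ \cdots\ A_N]\big\|_q^q+\big\|[A_1^\top\ \cdots\ A_N^\top]\big\|_q^q\Big).
\]
Applying it to $g^{(1)},\dots,g^{(a)}$ in turn gives $\E\|\sum_Ig_IB_I\|_q^q\le q^{aq/2}\sum_S\|B_{[S]}\|_q^q$. Take $q=2\lceil\log N\rceil$, and let $\Xi$ be the operator norm of $\sum_Ig_IB_I$.

For the last claim, $\frac\Xi2(\Gamma(\phi)+\Gamma'(\phi'))-\sum_Ig_IB_I(\phi,\phi')$ is a positive semidefinite quadratic form in $(\phi,\phi')$. It is therefore SOS after substitution.
\end{proof}

Let $\mathsf W_a(g)$ be the symmetric tensor with $\ip{\mathsf W_a(g)}{v^{\otimes a}}=\|v\|^a\He_a(\ip gv/\|v\|)$. We use the classical decoupling identity
\begin{equation}\label{eq:wick}
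\mathsf W_a(g)=a^{a/2}\,\E\big[g^{(1)}\otimes\dots\otimes g^{(a)}\,\big|\,g\big]\qquad\text{when }g=a^{-1/2}\textstyle\sum_tg^{(t)}.
\end{equation}
To verify it, integrate both sides against $e^{\ip gv-\|v\|^2/2}$. Each gives $v^{\otimes a}$.

\begin{lemma}[Passing to the $L$-th power]\label{lem:power}
Let $v\in\R[\beta]^N$ have degree at most $2k$. With suprema over the pseudo-expectations of any one type,
\[
\Big(\E\sup\big|\pE\ip gv\big|\Big)^L\le(2L)^{L/2}\,\E\sup\pE\prod_{t=1}^L\ip{g^{(t)}}v+(32L)^{L/2}\sup\pE\|v\|^L .
\]
\end{lemma}
\begin{proof}
Write $\He_L(t)=\prod_{l\le L/2}(t^2-\zeta_l^2)$, where $\zeta_l^2\le4L$. The binary form
\[
2^{L/2}\prod_l(X-\zeta_l^2V)+(32LV)^{L/2}-X^{L/2}
\]
is nonnegative for $X,V\ge0$. Indeed, if $X\ge8LV$, each factor is at least $X/2$. Otherwise each factor has absolute value at most $8LV$.

Such a form is a product of linear forms with nonnegative coefficients and positive semidefinite quadratic forms. It is therefore SOS when $X=\ip gv^2$ and $V=\|v\|^2$. This gives
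\[
\pE\ip gv^L\le2^{L/2}\,\pE\ip{\mathsf W_L(g)}{v^{\otimes L}}+(32L)^{L/2}\,\pE\|v\|^L .
\]
Also $(\pE\ip gv)^L\le\pE\ip gv^L$, because $t^L$ minus any of its tangent lines is a sum of squares. Take suprema and expectations, and use \eqref{eq:wick} and Jensen's inequality.
\end{proof}

\subsection{Gaussian width for general degree}

\begin{lemma}\label{lem:even}
If $\cG_j=\{1,\,1-\frac1N\sum_iu_i^{2j}\}$, then over the pseudo-expectations of type $j$,
\[
\E\sup\Big|\pE\,N^{-1/2}\sum_ig_iu_i^j\Big|\le C\sqrt{LR^{\lceil j/2\rceil}\log N}.
\]
\end{lemma}
\begin{proof}
Multiply each $u_i$ by $N^{-1/(2j)}$. The process becomes $\sum_ig_iu_i^j$, and the constraint becomes $1-V$ with $V=\sum_iu_i^{2j}$. By induction, $\pE V^a\le1$ for $a\le L$. By Lemma~\ref{lem:power}, it suffices to prove
\[
\E\sup\pE\sum_{I\in[N]^L}g_Iu_I^j\le C^L(R^\nu\log N)^{L/2},\qquad\nu=\lceil j/2\rceil .
\]
Put $\theta=\nu/j$. Let $B_I(\phi,\phi')=\phi(I)\phi'(I)$ on $\cF_L^\nu\times\cF_L^{j-\nu}$, so that $u_I^j=B_I(\psi_L^\nu,\psi_L^{j-\nu})$.

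Fix $S$ of size $a$, and put $b=L-a$. Lemma~\ref{lem:lewis} gives $\pi$ for $(\cF_a^\nu,\theta)$ and $\pi'$ for $(\cF_b^{j-\nu},1-\theta)$. Set $w_I=\pi(I_1)\pi'(I_2)$ and
\[
F_I(\phi)=\frac{\pi'(I_2)^{1-\theta}}{\pi(I_1)^\theta}\phi(I)^2,\qquad F'_I(\phi')=\frac{\pi(I_1)^\theta}{\pi'(I_2)^{1-\theta}}\phi'(I)^2 .
\]
Apply Lemma~\ref{lem:lewis} to $\phi(\cdot,I_2)$ and to $\phi'(I_1,\cdot)$. By \eqref{eq:dim}, the hypotheses of Lemma~\ref{lem:chaos} hold with
\[
\Gamma_S=\sum_Jw_J^{1-\theta}\phi(J)^2,\quad\Gamma_S'=\sum_Jw_J^{\theta}\phi'(J)^2,\quad c_S=2e^LR^{\nu a},\quad c_S'=2e^LR^{\nu b}.
\]
Thus we may take $\rho=2e^LR^{\nu L/2}$.

By the weighted AM--GM inequality, $(1-\theta)w_J+\theta u_J^{2j}-w_J^{1-\theta}u_J^{2\nu}$ is a nonnegative polynomial in the single variable $u_J$. Hence it is SOS. Summing over $J$ gives $\pE\Gamma_S(\psi_L^\nu)\le1-\theta+\theta\,\pE V^L\le1$. In the same way $\pE\Gamma_S'(\psi_L^{j-\nu})\le1$. Lemma~\ref{lem:chaos} finishes the proof.
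\end{proof}

\subsection{Gaussian width for odd degree}

The next lemma is needed only for the bounded variant, and hence only for Theorem~\ref{thm:main}(2).

\begin{lemma}\label{lem:odd}
In the bounded variant with $k=2\nu+1\ge3$, over the pseudo-expectations of type $k$,
\[
\E\sup\Big|\pE\,N^{-1/2}\sum_ig_iu_i^k\Big|\le C\sqrt{LR^{k/2}\log N}.
\]
\end{lemma}
\begin{proof}
Write $\cF_a=\cF_a^\nu$ and $\psi_a=\psi_a^\nu$. Applying the constraints one at a time gives
\begin{equation}\label{eq:drop}
\pE[u_J^2s]\le\pE s\qquad\text{for every tuple $J$ and SOS $s$ with }\deg(u_J^2s)\le2kL .
\end{equation}

\emph{Step 1: Cauchy--Schwarz.} Put $M_g=N^{-1/2}\sum_ig_iu_i^{2\nu}z_i$. The process is $\ip\beta{M_g}$. Since $\pE\|\beta\|^2=\frac1N\sum_i\pE u_i^2\le1$, we have $(\pE\ip\beta{M_g})^2\le\pE\|M_g\|^2$.

Now use $gg^\top=I+\mathsf W_2(g)$, then \eqref{eq:drop} for the first part and \eqref{eq:wick} for the second. This gives
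\[
\E\sup\pE\|M_g\|^2\le d'+2\,\E\sup\pE\ip{M_g}{M_{g'}} .
\]
Since $d'\le LR$, it remains to bound the last expectation by $CLR^{k/2}\log N$.

\emph{Step 2: a bound for powers of $g'$.} For $J\in[N]^a$ let $z_J=z_{j_1}\otimes\dots\otimes z_{j_a}$ and $\bar z_J=\Sym z_J$. Then $\|\bar z_J\|\le\|\bar z_{J_1}\|\|\bar z_{J_2}\|$ for every split. By whitening, $\tau_a(J)=\|\bar z_J\|^2/(N^ad_a)$ is a probability vector.

For $G\in\R^{[N]^a}$, $\Phi\in\cF_a\otimes(\R^{d'})^{\otimes a}$ and $\phi\in\cF_a$, define
\[
\cT[G](\Phi,\phi)=N^{-a/2}\sum_JG_J\ip{\Phi(J)}{\bar z_J}\phi(J).
\]
Let $\|G\|_\star$ be the least $K$ such that, for some probability vector $\pi$, we have $|\cT[G](\Phi,\phi)|\le K\|\Phi\|_\pi\|\phi\|_\pi$ for all $\Phi,\phi$. It depends only on $\Sym G$. It is a seminorm: for the triangle inequality, mix the two vectors $\pi$ in proportion to the two values of $K$ and use Cauchy--Schwarz. We claim that
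\begin{equation}\label{eq:star}
\big(\E\|g'^{\otimes a}\|_\star^2\big)^{1/2}\le C^L(LR^{\nu+1}\log N)^{a/2}\qquad(0\le a\le L).
\end{equation}

First let $G=g^{(1)}\otimes\dots\otimes g^{(b)}$, and consider a split with sizes $b_1,b_2$. The square of the coefficient of $g_J$ in $\cT[G]$ is at most $F_JF_J'$, where
\[
F_J=d_{b_2}\tau_{b_2}(J_2)\|\Phi(J)\|^2,\qquad F_J'=d_{b_1}\tau_{b_1}(J_1)\phi(J)^2 .
\]
Let $\varpi_a$ be the vector given by Lemma~\ref{lem:lewis} for $(\cF_a,0)$. Lemma~\ref{lem:chaos} applies with
\[
\Gamma_S=\|\Phi\|^2_{\varpi_{b_1}\otimes\tau_{b_2}},\qquad\Gamma'_S=\|\phi\|^2_{\tau_{b_1}\otimes\varpi_{b_2}},\qquad\rho=2e^{2L}R^{(\nu+1)b/2}.
\]
Averaging all these probability vectors shows that $\|G\|_\star\le2\Xi$. By \eqref{eq:wick}, $\|\mathsf W_b(g')\|_\star$ has $L_2$ norm at most $C^L(LR^{\nu+1}\log N)^{b/2}$.

Next let $\Delta_l=\sum_{P\in[N]^l}e_P\otimes e_P$. Fixing the first $2l$ arguments to $(P,P)$ maps $\cF_{2l+b}$ into $\cF_b$, and $\bar z_{(P,P,J)}=\Sym(\bar z_P\otimes\bar z_P\otimes\bar z_J)$. Hence $\|e_P\otimes e_P\otimes G\|_\star\le N^{-l}\|\bar z_P\|^2\|G\|_\star$ for every $G$. Summing over $P$ gives $\|\Delta_l\otimes G\|_\star\le d_l\|G\|_\star$.

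The Hermite expansion of a monomial reads
\[
g'^{\otimes a}=\sum_l\binom a{2l}(2l-1)!!\,\Sym\big(\Delta_l\otimes\mathsf W_{a-2l}(g')\big).
\]
Since $(2l-1)!!\,d_l\le e^L(LR)^l$, the triangle inequality proves \eqref{eq:star}.

\emph{Step 3: operators.} Condition on $g'$ and put $K_a=1+2\|g'^{\otimes a}\|_\star$. Mixing with the uniform vector gives a strictly positive $\pi_a$ for which the bound defining $\|g'^{\otimes a}\|_\star$ holds with $K_a$. Give $\cF_a$ the inner product of $\pi_a$. For $I\in[N]^a$ define a self-adjoint operator $U_I$ on $\cF_a$ by
\[
\ip\phi{U_I\phi'}=N^{-a/2}\sum_J(g'^{\otimes a})_J\ip{z_I}{z_J}\phi(J)\phi'(J).
\]
The other factors are symmetric in $J$, so $z_J$ may be replaced by $\bar z_J$. We have $\ip{\psi_a}{U_I\psi_a}=\prod_t\ip{z_{i_t}}{M_{g'}}$, and
\begin{equation}\label{eq:U}
N^{-a}\sum_I\|U_I\phi\|^2\le K_a^2\|\phi\|^2 .
\end{equation}
To see \eqref{eq:U}, take an orthonormal basis $(\chi_l)$ of $\cF_a$. Put $w_l=N^{-a/2}\sum_J(g'^{\otimes a})_J\chi_l(J)\phi(J)\bar z_J$ and $\Phi=\sum_l\chi_l\otimes w_l$. By whitening, the left side of \eqref{eq:U} equals
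\[
\sum_l\|w_l\|^2=\|\Phi\|_{\pi_a}^2=\cT[g'^{\otimes a}](\Phi,\phi)\le K_a\|\Phi\|_{\pi_a}\|\phi\|,
\]
which proves it.

\emph{Step 4: the chaos in $g$.} Apply Lemma~\ref{lem:power} to $v_i=N^{-1/2}u_i^{2\nu}\ip{z_i}{M_{g'}}$, for which $\ip gv=\ip{M_g}{M_{g'}}$. With $a=L/2$, Cauchy--Schwarz, \eqref{eq:drop} and \eqref{eq:U} give
\[
\pE\|v\|^L=N^{-a}\sum_I\pE\big[u_I^{4\nu}\ip{\psi_a}{U_I\psi_a}^2\big]\le N^{-a}\sum_I\pE\big[\|\psi_a\|^2\|U_I\psi_a\|^2\big]\le K_{L/2}^2 .
\]

For the product term, define bilinear forms on $\cF_L\otimes\cF_L$ by
\[
B_I(\phi,\phi')=N^{-L}\sum_J(g'^{\otimes L})_J\ip{z_I}{z_J}\phi(I,J)\phi'(I,J).
\]
At $\phi=\phi'=\psi_L\otimes\psi_L$ we have $\sum_Ig_IB_I=\prod_t\ip{g^{(t)}}v$. For a split with sizes $a,b$, regard $\phi(I,\cdot)$ as an element of $\cF_a\otimes\cF_b$. Then
\[
B_I(\phi,\phi')=N^{-L/2}\big\langle(1\otimes U_{I_2})\phi(I,\cdot),\ (U_{I_1}\otimes1)\phi'(I,\cdot)\big\rangle .
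\]
Take $F_I=N^{-b}\|(1\otimes U_{I_2})\phi(I,\cdot)\|^2$ and $F_I'=N^{-a}\|(U_{I_1}\otimes1)\phi'(I,\cdot)\|^2$.

For fixed $I_2$, each coordinate of $(1\otimes U_{I_2})\phi(I,\cdot)$ belongs to $\cF_a$ as a function of $I_1$. Lemma~\ref{lem:lewis} therefore gives $\sum_{I_2}F_I\le c_S\Gamma_S$, with
\[
\Gamma_S=K_b^{-2}\sum_I\varpi_a(I_1)F_I,\qquad c_S=2e^LR^{\nu a}K_b^2 .
\]
At $\psi_L\otimes\psi_L$ we have $F_I=N^{-b}u_I^{2\nu}\|\psi_a\|^2\|U_{I_2}\psi_b\|^2$. So $\pE\Gamma_S\le1$, by \eqref{eq:drop} and \eqref{eq:U}. The same holds for $F'$, with $c_S'=2e^LR^{\nu b}K_a^2$.

Hence Lemma~\ref{lem:chaos} applies with $\rho=2e^LR^{\nu L/2}\sum_aK_aK_{L-a}$. Averaging over $g'$ and using \eqref{eq:star}, we obtain
\[
\Big(\E\sup\big|\pE\ip{M_g}{M_{g'}}\big|\Big)^L\le C^L(LR^\nu\log N)^{L/2}(LR^{\nu+1}\log N)^{L/2}=(CLR^{k/2}\log N)^L.\qedhere
\]
\end{proof}

\subsection{Proof of Generalization in Theorem~\ref{thm:model}}

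Sum Lemmas~\ref{lem:even} and~\ref{lem:odd} over $j\le k$. Since $R\ge2$, the sum is geometric, and
\[
\E\sup_{f\in\cK}|\ip gf|\le C\sqrt{NLR^{\bar k}\log N}.
\]
By \eqref{eq:close} it suffices to bound $\E\sup_{f\in2B\cK}|\widetilde\cR(f)-\widehat\cR(f)|$. The set $\cK$ does not depend on the labels or on the choice of whitened coordinates. Permuting the pool only permutes its coordinates.

By Jensen's inequality and exchangeability, we may replace $\widetilde\cR$ by the average over the points $n+1,\dots,2n$. Swap points $i$ and $n+i$ according to independent signs $\xi_i$. Then apply the contraction inequality, and compare signs with Gaussians. This bounds the expectation by
\[
\frac2n\,\E\sup_{f\in2B\cK}\Big|\sum_{i\le n}\xi_i\ell(f_i,y_i)\Big|\le\frac{CB}n\,\E\sup_{f\in\cK}|\ip gf| .
\]
Since $N\le3n$, the claim follows. \qed

\section{Proofs for Section~\ref{sec:learn}}\label{app:learn}

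\subsection{Expressivity of low-degree representations}

\begin{lemma}[Weighted approximation of a power]\label{lem:cheb}
For all $p,k\ge1$ there is a polynomial $P$ of degree at most $\min\{p,k\}$, whose coefficients have absolute sum at most $(1+\sqrt2)^k$, such that
\[
|u^p-P(u)|\le\sqrt2\,e^{-k^2/(4p)}\max\{1,u^{2p}\}\qquad\text{for all }u\in\R .
\]
\end{lemma}
\begin{proof}
Let $S$ be a sum of $p$ independent uniform signs. From $\cos^p\theta=\E\cos(S\theta)$ we get $u^p=\E\,T_{|S|}(u)$. Put $P(u)=\E[T_{|S|}(u)\mathbf 1\{|S|\le k\}]$. The recurrence $T_{j+1}=2uT_j-T_{j-1}$ bounds the absolute coefficient sum of $T_j$ by $(1+\sqrt2)^j$.

By Cauchy--Schwarz and Hoeffding's inequality,
\[
|u^p-P(u)|^2\le2e^{-k^2/(2p)}\,\E\,T_{|S|}(u)^2 .
\]
For $|u|\le1$ the last expectation is at most $1$. For $|u|=\cosh t$ it equals
\[
\E\cosh^2(St)\le\E\cosh(2St)=(\cosh2t)^p=(2u^2-1)^p\le u^{4p}.\qedhere
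\]
\end{proof}

\begin{lemma}[Degree reduction]\label{lem:reduce}
Let $f_\star$ have the form \eqref{eq:target}. There is a function $\tilde f=\sum_s\alpha'_sv_s^{j_s}$, with affine $v_s$, $1\le j_s\le2\kappa$ and $\|v_s^{j_s}\|_{L_2}\le1$, such that
\[
\|\tilde f-f_\star\|_{L_1}\le\epsilon/2,\qquad\sum_s|\alpha'_s|\le A':=34^{\kappa/2}A .
\]
If $\kappa=\lceil p/2\rceil$, one can take $\tilde f=f_\star$ and $A'=A$.
\end{lemma}
\begin{proof}
A constant is the first power of an affine function, so the last statement is immediate. Otherwise $\kappa^2\ge p\log(6A/\epsilon)$. Apply Lemma~\ref{lem:cheb} with $k=2\kappa$ to each nonconstant term.

By \eqref{eq:target}, $\E\max\{1,(\beta_s^\top x)^{2p_s}\}\le2$. So the total $L_1$ error is at most $2\sqrt2Ae^{-\kappa^2/p}\le\epsilon/2$. Each monomial $(\beta_s^\top x)^j$ that appears has $j\le p_s$, so its $L_2$ norm is at most $1$ by Jensen's inequality. Finally, $(1+\sqrt2)^4<34$.
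\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

In case (1), take $\tilde f$ and $A'$ from Lemma~\ref{lem:reduce}, and set $M=1$. In case (2), take $\tilde f=f_\star$ and $A'=A$. In both cases $\cR(\tilde f)\le\opt+\epsilon/2$. Set
\[
B=4A'M/\sqrt\delta .
\]
For the analysis, complete the data to $3n$ i.i.d.\ labeled pairs.

\paragraph{The comparator is feasible}
On a pool of size $N$, rescale each $v_s$ so that $\frac1N\sum_iv_s(x_i)^{2j_s}=1$, dropping terms that vanish on the pool. This multiplies $\alpha_s'$ by at most $V_s^{1/2}$, where $V_s=\frac1{2n}\sum_{i\le3n}v_s(x_i)^{2j_s}$ is computed before rescaling. Since $\E V_s\le3/2$, the variable $\sum_s|\alpha_s'|V_s^{1/2}$ has $L_2$ norm at most $A'\sqrt{3/2}$. It is thus at most $3A'/\sqrt\delta$, except with probability $\delta/6$.

In case (2), divide $v_s$ by $M^{1/p}$ instead for the terms of degree $p$. These terms then satisfy their constraints on all $3n$ points, except with probability $\delta/6$. Their total weight is at most $A'M$.

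So with probability at least $1-\delta/3$, the function $\tilde f$ is feasible on every pool $(x_1,\dots,x_N)$.

\paragraph{From the pool to the population}
Let $f^{(N)}$ be the model trained on $(x_1,\dots,x_N)$. Let $\widetilde\cR_N$ be its average loss on the points $n+1,\dots,N$, and put $Y_N=\ell(f^{(N)}(x_N),y_N)$. Note that $f^{(N)}(x_N)=\hat f_N(x_N)$.

Given the first $N-1$ pairs, $Y_N$ has mean $\cR(\hat f_N)$. Hence the variables $Y_N-\cR(\hat f_N)$ are orthogonal.

Now condition instead on the first $n$ pairs, on the multiset of pairs $n+1,\dots,N$, and on all later pairs. Because the algorithm sorts its unlabeled points, this determines $f^{(N)}$. It also determines $Y_{N'}-\widetilde\cR_{N'}$ for every $N'>N$. By exchangeability, $Y_N$ has conditional mean $\widetilde\cR_N$. Hence the variables $Y_N-\widetilde\cR_N$ are orthogonal as well.

Exchangeability and Theorem~\ref{thm:model}(1) give $\E Y_N^2\le18B^2$. Therefore
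\[
\E\,\xi_1\le CB/\sqrt n,\qquad\text{where }\xi_1=\Big|\frac1n\sum_N\big(\cR(\hat f_N)-\widetilde\cR_N\big)\Big| .
\]

\paragraph{Combining the bounds}
Put $\xi_2=\frac1n\sum_N|\widetilde\cR_N-\widehat\cR(f^{(N)})|$ and $\xi_3=|\widehat\cR(\tilde f)-\cR(\tilde f)|$. Theorem~\ref{thm:model}(2) bounds $\E\xi_2$. Also $\E\xi_3\le A'/\sqrt n$, because $\|\tilde f\|_{L_2}\le A'$.

When $\tilde f$ is feasible on every pool, convexity of the loss and Theorem~\ref{thm:model}(1) give
\[
\cR(\hat f)\le\frac1n\sum_N\cR(\hat f_N)\le\cR(\tilde f)+\frac{2B}{\sqrt n}+\xi_1+\xi_2+\xi_3 .
\]
By Markov's inequality, with probability at least $1-\delta$,
\[
\cR(\hat f)\le\opt+\frac\epsilon2+\frac{CA'M}{\delta^{3/2}}\sqrt{\frac{LR^{\bar k}\log n}n}.
\]
Here $\bar k=\kappa$ in case (1) and $\bar k=p/2$ in case (2). The assumed sample size makes the last term at most $\epsilon/2$. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

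Put
\[
q=\Big\lfloor\tfrac1{400}\min\big\{p,\sqrt{p\log(A/\epsilon)}\big\}\Big\rfloor .
\]
For $p_0$ large enough, $q\ge2$ and $q\ge c\kappa$. Let $\mu_{+}$ and $\mu_{-}$ be the Gauss--Hermite quadrature measures on the zeros of $\He_q$ and $\He_{q-1}$. Both are probability measures, and both agree with $N(0,1)$ on all moments of order at most $2q-3$. Their supports strictly interlace. We call the $2q-1$ support points $t_i$ the \emph{nodes}.

\subsection{Interpolation by powers of bounded quadratics}

\begin{lemma}\label{lem:interp}
Let $s_i=t_i/(8\sqrt q)\in[-\frac14,\frac14]$ and $B_0=p^{3/2}e^{2000q^2/p}$. For any signs $\zeta_i$ there are centers $\theta_l\in[-\frac12,\frac12]$ and weights $\alpha_l$ such that
\[
\sum_{l=1}^{2q}\alpha_l\big(1-(\theta_l-s_i)^2\big)^p=\zeta_i\quad\text{for all }i,\qquad\sum_l|\alpha_l|\le B_0 .
\]
\end{lemma}
\begin{proof}
It suffices to show that for every $\sigma\in\R^{2q-1}$,
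\begin{equation}\label{eq:dual}
\max_{|\theta|\le1/2}\Big|\sum_i\sigma_i\big(1-(\theta-s_i)^2\big)^p\Big|\ge\|\sigma\|_1/B_0 .
\end{equation}
Indeed, the separation theorem then places $\zeta/B_0$ in the convex hull of the vectors $\pm((1-(\theta-s_i)^2)^p)_i$, and Carath\'eodory's theorem reduces the number of terms to $2q$.

\emph{The nodes are separated.} The function $H=\He_q$ satisfies $H''-tH'+qH=0$ and $H'=q\He_{q-1}$. Write $(\sqrt qH,H')=\varrho\,(\sin\varphi,\cos\varphi)$. Then $\varphi'=\sqrt q-t\sin\varphi\cos\varphi$, so $|\varphi'|\le2\sqrt q$ on $[-2\sqrt q,2\sqrt q]$. Between consecutive nodes $\varphi$ changes by an odd multiple of $\pi/2$. Hence the $s_i$ are at least $\Delta=\pi/(32q)$ apart.

\emph{The vector $\sigma$ has a large Fourier coefficient at a low frequency.} Let $\Phi(s)=\big(\frac{\sin(3s/\Delta)}{3s/\Delta}\big)^2$. For each $i$,
\[
\sum_{j\ne i}\Phi(s_i-s_j)\le\frac29\sum_{l\ge1}l^{-2}<\frac12 .
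\]
At an index $i$ that maximizes $|\sigma_i|$, this gives $|\sum_j\sigma_j\Phi(s_i-s_j)|\ge\|\sigma\|_\infty/2$. Now $\Phi$ is the characteristic function of a distribution on $[-6/\Delta,6/\Delta]$. So there is $\xi$ with $|\xi|\le62q\le p$ and
\[
\Big|\sum_j\sigma_je^{\mathrm i\xi s_j}\Big|\ge\|\sigma\|_1/(4q).
\]

\emph{The kernel does not suppress this frequency.} Let $K(s)=(1-s^2)_+^p$ and $\widehat K(\xi)=\int K(s)\cos(\xi s)\,ds$. Since $K(s)\ge1-ps^2$, we have $\widehat K(0)\ge p^{-1/2}$. Integration by parts gives $\widehat K''+\frac{2p+2}\xi\widehat K'+\widehat K=0$. So, as long as $\widehat K>0$, the function $v=-\widehat K'/\widehat K$ satisfies
\[
v'=1+v^2-(2p+2)v/\xi,\qquad v\sim\xi/(2p+3)\ \text{ as }\xi\downarrow0 .
\]
At a first point $\xi\in(0,p]$ with $v=\xi/p$ we would have $v'<0$, which is impossible. Hence $v\le\xi/p$, the transform stays positive, and $\widehat K(\xi)\ge p^{-1/2}e^{-\xi^2/(2p)}$ for $|\xi|\le p$.

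\emph{Conclusion.} Let $F(\theta)=\sum_i\sigma_iK(\theta-s_i)$. Evaluating its Fourier transform at $\xi$ and using $q\le p/400$ gives
\[
\int|F|\ge\frac{e^{-2000q^2/p}}{4q\sqrt p}\|\sigma\|_1\ge\frac{100\|\sigma\|_1}{B_0}.
\]
The function $F$ vanishes for $|\theta|>5/4$. The range $1/2<|\theta|\le5/4$ contributes at most $\frac32(15/16)^p\|\sigma\|_1$. Since $B_0\le p^{3/2}e^{p/80}$, this is at most $\|\sigma\|_1/B_0$ for $p\ge p_0$. On $|\theta|\le1/2$, $F$ is the sum in \eqref{eq:dual}. This proves \eqref{eq:dual}.
\end{proof}

\subsection{A query reveals little about the hidden direction}

Let $\bar d=\lfloor\sqrt d\rfloor-1$. For a unit vector $v\in\R^{\bar d}$, define a law $P_v$ of $(z,\zeta)$ as follows. The sign $\zeta$ is uniform. Given $\zeta$, the projection $v^\top z$ has law $\mu_\zeta$, and the component of $z$ orthogonal to $v$ is an independent standard Gaussian. Under the reference law $Q$, the vector $z$ is standard Gaussian and $\zeta$ is an independent uniform sign. The next lemma follows the method of~\cite{dks,dkrs}.

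\begin{lemma}\label{lem:sq}
Let $d$ be large in terms of $q$, and let $v$ be uniform on the sphere. For every $\phi$ with values in $[-1,1]$,
\[
\PP_v\big(|\E_{P_v}\phi-\E_Q\phi|>d^{-q/20}\big)\le2e^{-\sqrt{\bar d}} .
\]
\end{lemma}
\begin{proof}
Suppose not. Replacing $\phi$ by $-\phi$ if necessary, there is a set $V$ of measure at least $e^{-\sqrt{\bar d}}$ on which $\E_{P_v}\phi-\E_Q\phi>d^{-q/20}$.

Fix $\zeta$, and let $P$ be the conditional law of $z$ given $\zeta$, averaged over $v\in V$. Put $a_j=\E_{\mu_\zeta}\He_j/\sqrt{j!}$. Then $a_j=0$ for $1\le j\le2q-3$. Cram\'er's inequality $|\He_j(t)|\le1.09\sqrt{j!}\,e^{t^2/4}$ gives $|a_j|\le2e^q$ for all $j$.

Let $\rho=v^\top v'$, with $v,v'$ independent and uniform in $V$. The squares of the orthonormal Hermite coefficients of $P$ of degree $j$ sum to $a_j^2\,\E\rho^j$. Their total over $j\ge1$ is thus at most
\[
4e^{2q}\,\E\frac{|\rho|^{2q-2}}{1-|\rho|}.
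\]
The event $|\rho|\le4\bar d^{-1/4}$ contributes $O_q(\bar d^{-(q-1)/2})$. The density of $\rho$ is at most $e^{\sqrt{\bar d}}\sqrt{\bar d}\,(1-\rho^2)^{(\bar d-3)/2}$, so the complementary event contributes $O_q(\sqrt{\bar d}\,e^{-3\sqrt{\bar d}})$.

The coefficients are therefore those of a function in $L_2(N(0,I))$. This function is the density of $P$, because the two measures have the same moments and both have finite exponential moments. So $\chi^2(P\,\|\,N(0,I))=O_q(d^{-(q-1)/4})$ for each $\zeta$.

By Cauchy--Schwarz, the average of $\E_{P_v}\phi-\E_Q\phi$ over $V$ is $O_q(d^{-(q-1)/8})$. Since $q\ge2$, this is less than $d^{-q/20}$ for large $d$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The family}
Map $(z,\zeta)$ to an example $(x,y)$ as follows. If $\|z\|^2\le2\bar d$, the first $1+\bar d+\bar d^2$ coordinates of $x$ are $(1,z,zz^\top)/(3\bar d)$, and $y=4\epsilon\zeta$. Otherwise these coordinates are zero and $y=0$. The second case has probability $o(1)$ as $d\to\infty$. One more coordinate is chosen so that $\|x\|=1$, and the remaining ones are zero. The map does not depend on $v$. The family consists of the images of the laws $P_v$.

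Apply Lemma~\ref{lem:interp} with $\zeta_i=\pm1$ on the support of $\mu_\pm$. The quadratic $1-(\theta_l-v^\top z/(8\sqrt q))^2$ equals $\beta_l^\top x$ in the first case, for a vector $\beta_l$ of norm at most $C\sqrt d$ supported on the first $1+\bar d+\bar d^2$ coordinates. In the second case $\beta_l^\top x=0$. Thus, almost surely,
\[
\beta_l^\top x\in[0,1]\qquad\text{and}\qquad y=\sum_{l=1}^{2q}4\epsilon\alpha_l(\beta_l^\top x)^p .
\]
Since $A/\epsilon\ge p^2\ge p_0^2$, the total weight is at most $4\epsilon B_0\le4\epsilon(A/\epsilon)^{3/4+1/80}\le A$. So the target has the stated form.

\paragraph{Hardness}
Suppose an algorithm makes at most $\exp(d^{1/5})$ queries, each of tolerance at least $d^{-q/20}$. Fix its random bits, and answer every query by its expectation under $Q$. The queries and the output $\hat f$ then do not depend on $v$. Add the further function $\phi=\mathbf 1\{\zeta\hat f(x)>0\}$, which has $\E_Q\phi\le1/2$.

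By Lemma~\ref{lem:sq} and a union bound, for all but an $o(1)$ fraction of directions $v$, every answer is valid for $P_v$ and $\E_{P_v}\phi\le1/2+o(1)$. For such $v$,
\[
\E|\hat f(x)-y|\ge4\epsilon\,(1/2-o(1))>\epsilon .
\]
Averaging over the random bits gives a direction $v$ on which the algorithm succeeds with probability $o(1)$. Since $q\ge c\kappa$, the theorem follows. \qed

\end{document}
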